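# Opposite Causes, Identical Landscapes: What Training Cannot See About Causal Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Computational Asymmetry (CCA) orients a pair of variables by training a network in each direction and comparing convergence times. We ask whether the two squared-loss landscapes contain the causal direction at all. They need not. We construct **twins**: two identifiable additive noise models, one with $X\to Y$ and one with $Y\to X$, whose population landscapes agree for every architecture. Twins exist, at every amplitude of the mechanism, for every pair of regular log-concave noise laws of which one has exponential tails. The other may be Gaussian. They are identifiable except possibly for generalized logistic noise. We also construct **mirrors**, identifiable models whose forward and reverse landscapes are the same function, with arbitrarily high signal-to-noise ratio. In the positive direction, for exponential-tailed noise and weak coupling, the covariance of the stochastic gradient separates any two distinct twins.

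## 1 Introduction

Suppose you may train any network to predict $Y$ from $X$, and any network to predict $X$ from $Y$, with exact gradients and for as long as you like. You are promised that the data follow an additive noise model (ANM) in exactly one direction. Can you tell which?

Tamim [1] proposes choosing the direction that first reaches a loss threshold, on the grounds that the reverse landscape is harder. If this rule fails on some example, one could try another threshold, another architecture, or another statistic of the learning curves. A counterexample to one rule leaves the others open.

We rule out all of them together, by finding models with opposite arrows on which every such training run is the same.

> **The Central Idea.** The two landscapes depend only on the marginals and the two regression functions. Take an ANM, and use its reverse regression as the mechanism of a new ANM pointing the other way. Repeat. If this returns to the starting model, the two models have the same landscapes. A fixed-point theorem gives a return up to a scale factor, and conservation of covariance forces that factor to be 1.

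### 1.1 Contributions

1. **Twins and mirrors** (Theorem 4.4) exist for an infinite-dimensional class of noise laws. Their mechanisms are injective and need not be small.
2. **No landscape rule is consistent** on identifiable ANMs (Corollary 4.5). This covers CCA in the large-batch limit.
3. **A strong signal does not help** (Theorem 5.1). Identifiable mirrors have loss floors arbitrarily close to zero.
4. **Gradient noise does help** (Theorem 5.2). It separates all distinct, weakly coupled twins with exponential-tailed noise.

### 1.2 Organization

Earlier work is in §2 and the definitions are in §3. The main theorem and its boundary conditions are proved in §4, and two supporting theorems in §5. We compare with existing results in §6 and state limitations in §7.

## 2 Background and Related Work

### 2.1 Identifiability from the Joint Law

An ANM is *identifiable* if its joint law admits no ANM in the opposite direction. Hoyer et al. [2] showed that this is the generic case. Zhang and Hyvärinen [3] classified the smooth exceptions, whose noise is Gaussian, log-gamma or generalized logistic. No method can orient those exceptions. Our concern is with models that the joint law does orient.

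### 2.2 Marginals and Regression Functions

Vitale [4] characterized the regression functions compatible with given marginals. Arnold, Castillo and Sarabia [5] survey how conditional information determines a bivariate law. It is classical that two regression functions do not determine one. The difficulty here is that each of our two laws must also be an ANM, so it is completely fixed by a marginal, a regression function and a noise law.

### 2.3 Least-Squares Criteria and the Position of This Work

*Positive results.* Blöbaum et al. [6] show that regression error favors the causal direction for nearly deterministic relations, under an independence postulate. Gaussian likelihood scoring succeeds for nonlinear models with Gaussian noise [7].

*Failures of particular scores.* Least-squares scores depend on the scales of the variables [8, 9]. The closest work is by Schultheiss and Bühlmann [10]. They show that Gaussian scoring with nonparametric regression can prefer the wrong direction in identifiable non-Gaussian models. For two variables, this says that the standardized reverse loss floor can be the lower one.

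*Failure of every score (this work).* We match both landscapes in their entirety. To our knowledge, this was previously known to be possible only when the two joint laws coincide.

Our proof borrows several standard devices: the normalization in fixed-point proofs of the Perron–Frobenius theorem, Doeblin's splitting, and the monotone likelihood ratio of log-concave location families.

## 3 The Twin Framework

### 3.1 What a Landscape Contains

Let $\tilde X,\tilde Y$ be the z-scored variables. The *forward landscape* assigns to each predictor $h$ the loss

$$
\mathcal L_{\rm fwd}(h)=E(\tilde Y-h(\tilde X))^2
=1-2E\big[h(\tilde X)\,E(\tilde Y\mid X)\big]+E\,h(\tilde X)^2. \tag{1}
$$

The reverse landscape $\mathcal L_{\rm rev}$ exchanges $X$ and $Y$. Their infima $\mathcal L^*_{\rm fwd}$ and $\mathcal L^*_{\rm rev}$ are the *floors*. The population objective of any network is a restriction of one of these functionals. By (1), both are determined by the marginals and the two regression functions.

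### 3.2 Twins and Mirrors

Let $\nu,\eta$ be positive noise densities with mean zero, and let $f,g$ be nonconstant functions. All variables have finite variance. Consider the joint densities

$$
A(x,y)=p(x)\,\nu(y-f(x)),\qquad B(x,y)=q(y)\,\eta(x-g(y)).
$$

Thus $A$ is an ANM from $X$ to $Y$, and $B$ is an ANM from $Y$ to $X$.

**Definition 3.1 (Twins and Mirrors).** $A$ and $B$ are *twins* if they have the same marginals and the same two regression functions. Explicitly,

$$
q(y)=\int\nu(y-f(x))\,p(x)\,dx,\qquad g(y)q(y)=\int x\,\nu(y-f(x))\,p(x)\,dx, \tag{2}
$$

$$
p(x)=\int\eta(x-g(y))\,q(y)\,dy,\qquad f(x)p(x)=\int y\,\eta(x-g(y))\,q(y)\,dy. \tag{3}
$$

The model $A$ is a *mirror* if (2) holds with $q=p$ and $g=f$. The *amplitude* is $\operatorname{osc}f=\sup f-\inf f$.

Twins share both landscapes. A mirror is a twin of its own transpose $A(y,x)$, and it satisfies $\mathcal L_{\rm fwd}\equiv\mathcal L_{\rm rev}$.

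## 4 Landscape Twins

### 4.1 Intuition Before the Math

Write $\psi_\nu=-\nu'/\nu$ for the score of the noise, and $c$ for the covariance of $X$ and $Y$. When the variables are centered and $f$ is small, expanding (2) gives $g\approx c\,\psi_\nu$. The shape of the reverse regression is set by the noise, whatever the shape of $f$. This suggests twins with $g\approx c\,\psi_\nu$ and $f\approx c\,\psi_\eta$.

At large amplitude the expansion fails, but a weaker fact survives: the noise confines the shape of the reverse regression to a compact set. That is enough for a fixed point.

### 4.2 Formal Setup

A noise law $\nu$ is **regular** if it has mean zero and a positive $C^4$ density with $0<\psi_\nu'\le K$ for some $K$. It is **exponential-tailed** if, in addition, $\psi_\nu$ is bounded. The Gaussian is regular. The logistic law and the hyperbolic law $\propto e^{-\sqrt{1+t^2}}$ are exponential-tailed.

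For regular $\nu=e^{-W}$, the inequality $W(y-\psi_\nu(y)/K)\le W(y)-\psi_\nu(y)^2/(2K)$ gives $\psi_\nu^2\le2K(W-\min W)$. Hence $\nu e^{a|\psi_\nu|}\le C_a\sqrt\nu$ for every $a>0$. Log-concave densities decay exponentially, so $\nu'$ is bounded and

$$
\int(1+y^2)\,e^{a|\psi_\nu(y)|}\,\nu(y)\,dy<\infty\quad\text{for all }a>0. \tag{4}
$$

A law is of **logistic type with index $k$** if, after an increasing affine change of variable, its density is proportional to $e^{\beta t}(1+e^t)^{-k}$ with $0<\beta<k$. For a regular law, this is equivalent to

$$
\psi'=-\psi^2/k+a_1\psi+a_0\quad\text{for some constants }a_0,a_1, \tag{5}
$$

because the increasing solutions of (5) are $a+b\tanh(bt/k+d)$.

If an exponential-tailed law satisfies $\psi'=Q(\psi)$ for any polynomial $Q$ of degree at most two, it is of logistic type. Indeed, the two limits of $\psi$ are roots of $Q$ and $Q>0$ between them, so its quadratic coefficient is negative.

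### 4.3 The Three Lemmas

In the first two lemmas, $p$ and $f$ are given, $\nu$ is regular, and $q,g$ are *defined* by (2).

**Lemma 4.1 (Conservation).** We have $E_qY=E_pf(X)$, $E_qg(Y)=E_pX$, and

$$\operatorname{Cov}_q(Y,g(Y))=\operatorname{Cov}_p(X,f(X)).$$

*Why this matters.* We may rescale the mechanism while searching for a fixed point. This lemma will show that no rescaling occurs at the fixed point itself.

*Proof.* Under $A$, we have $f(X)=E[Y\mid X]$ and $g(Y)=E[X\mid Y]$. This gives the means, and both covariances equal $\operatorname{Cov}_A(X,Y)$. ∎

**Lemma 4.2 (Slope of the Reverse Regression).** Let $P_y(x)=p(x)\nu(y-f(x))/q(y)$. Then

$$
g'(y)=-\operatorname{Cov}_{P_y}\big(X,\psi_\nu(y-f(X))\big)
=\iint_{x'<x}(x-x')\left[\int_{f(x')}^{f(x)}\psi_\nu'(y-u)\,du\right]P_y(x)P_y(x')\,dx\,dx'.
$$

*Why this matters.* For increasing $f$ the integrand is nonnegative, and it can be compared pointwise with the integrand of

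$$
c:=\operatorname{Cov}_p(X,f(X))=\iint_{x'<x}(x-x')(f(x)-f(x'))\,p(x)p(x')\,dx\,dx'. \tag{6}
$$

*Proof.* Since $\nu'$ is bounded, we may differentiate (2) under the integral sign. This gives the first expression. The second writes the covariance using two independent copies. ∎

**Lemma 4.3 (Identifiability of Twins).** Let $A,B$ be twins with $\nu$ regular and $\eta$ exponential-tailed. Suppose that $f$ is bounded, $f',g'>0$, and $p,q$ have moments of all orders. Unless $\nu$ and $\eta$ are both of logistic type with the same index, $A\ne B$ and both models are identifiable.

*Why this matters.* It separates twins from the known exceptions. The second half of the proof is a short special case of the differential-equation argument of [2, 3].

*Proof.* Suppose $A$ admits an ANM from $Y$ to $X$. After centering its noise, its mechanism is $E_A[X\mid Y]=g(Y)$. The cumulants of its noise are those of $X$ minus those of $g(Y)$. By (3), these are the cumulants of $\eta$. Since $\eta$ has an exponential moment, it is determined by its moments, so $A=B$. The same argument applies to $B$.

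It remains to examine the case $A=B$. Then $\log\nu(y-f(x))-\log\eta(x-g(y))$ is a function of $x$ plus a function of $y$. Its mixed derivative vanishes, so

$$\psi_\nu'(y-f(x))\,f'(x)=\psi_\eta'(x-g(y))\,g'(y).$$

Put $a=\log\psi_\nu'$ and $b=\log\psi_\eta'$. Taking logarithms and another mixed derivative gives $a''(y-f(x))f'(x)=b''(x-g(y))g'(y)$. Dividing the two identities,

$$(a''/\psi_\nu')(y-f(x))=(b''/\psi_\eta')(x-g(y)).$$

The two arguments take every value $(u,v)\in\mathbb R^2$: since $f$ is bounded, $y=u+f(v+g(y))$ has a solution. So both ratios equal one constant $2\ell$.

Integrating twice shows that each score satisfies an equation $\psi'=\ell\psi^2+a_1\psi+a_0$, with the same $\ell$. As $\eta$ is exponential-tailed, $\ell<0$. By (5), both laws are of logistic type with index $-1/\ell$. ∎

### 4.4 The Twin Theorem

**Theorem 4.4 (Twins).** Let $\nu$ be regular, let $\eta$ be exponential-tailed, and let $M>0$.

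1. There are twins with noises $\nu,\eta$ such that $f',g'>0$, $f$ is Lipschitz, $\operatorname{osc}f=M$, and $p,q$ are positive with moments of all orders. If $\nu$ is also exponential-tailed, then $g$ is bounded and Lipschitz.
2. If $\nu=\eta$, then $A$ can be chosen to be a mirror.
3. Unless $\nu$ and $\eta$ are both of logistic type with the same index, these twins are distinct and both are identifiable.

We use the Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

*Proof.* Let $K$ bound both $\psi_\nu'$ and $\psi_\eta'$. Put

$$
L=\sup|\psi_\eta|,\qquad s(y)=M(|\psi_\nu(y)|+KM),\qquad \omega(r)=\int_{|x|>r}\psi_\eta'(x)\,dx\quad(r\in\mathbb R).
$$

The function $\omega$ is bounded and tends to zero as $r\to\infty$. Fix $t>0$ with $m=\int e^{t|x|}\eta(x)\,dx<\infty$.

*Step 1 (The map).* For $R\ge1$, let $\mathcal P_R$ be the set of mean-zero laws $\pi$ with $\int e^{t|v|}d\pi(v)\le R$. It is convex and weakly compact. Let $\mathcal F_0$ be the set of continuous nondecreasing functions with limits $0$ at $-\infty$ and $M$ at $+\infty$.

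Given $(\pi,f)\in\mathcal P_R\times\mathcal F_0$, set $p=\pi*\eta$ and define $q,g$ by (2). The covariance $c$ in (6) is positive. Let $\pi^+$ be the law of $g(Y)$ for $Y\sim q$, and let $p^+=\pi^+*\eta$. Define

$$
Q_x(y)=\frac{\eta(x-g(y))\,q(y)}{p^+(x)},\qquad
\hat f(x)=\int y\,Q_x(y)\,dy,\qquad
f^+=M\,\frac{\hat f-\inf\hat f}{\operatorname{osc}\hat f}.
$$

Step 3 shows that $0<\operatorname{osc}\hat f<\infty$. We seek a fixed point of $(\pi,f)\mapsto(\pi^+,f^+)$.

*Step 2 (The laws stay in $\mathcal P_R$).* For $u,u'\in[0,M]$, we have $|\log\nu(y-u)-\log\nu(y-u')|\le s(y)$. Therefore

$$
e^{-s(y)}p\le P_y\le e^{s(y)}p,\qquad e^{-s}\nu\le q\le e^{s}\nu. \tag{7}
$$

Put $\delta=\delta(y)=e^{-s(y)}/2$. Then $P_y=\delta p+(1-\delta)\bar P_y$ for a probability density $\bar P_y\le2e^{s(y)}p$. Since $p$ has mean zero, $g(y)=(1-\delta)\int x\bar P_y(x)\,dx$. Jensen's inequality gives

$$
e^{t|g(y)|}\le\big(2e^{s(y)}mR\big)^{1-\delta(y)}\le2m\,e^{s(y)}R^{1-\delta(y)}.
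$$

Hence

$$
\int e^{t|g|}q\le2mR\int e^{2s}R^{-\delta}\nu .
$$

By (4) and dominated convergence, the last integral tends to zero as $R\to\infty$. Fix $R$ so large that it is at most $1/(2m)$. The law $\pi^+$ has mean zero by Lemma 4.1, so $\pi^+\in\mathcal P_R$. We have also shown that

$$|g(y)|\le G(y):=\big(s(y)+\log(2mR)\big)/t.$$

*Step 3 (The shapes stay in a compact set).* Lemma 4.2, (6) and (7) give $c\,a_-\le g'\le c\,a_+$, where

$$
a_-(y)=e^{-2s(y)}\min_{[y-M,y]}\psi_\nu'>0,\qquad a_+(y)=Ke^{2s(y)}.
$$

The ratio $\eta(x-g(y))/\eta(x)$ lies between $e^{-LG(y)}$ and $e^{LG(y)}$. Thus, for every $x$,

$$
H_-\le Q_x\le H_+,\qquad H_\pm=\frac{\nu\,e^{\pm(s+LG)}}{\int\nu\,e^{\mp(s+LG)}}.
$$

Define two measures on $\{y'<y\}$ by

$$
d\Gamma_\pm=(y-y')\Big(\int_{y'}^ya_\pm\Big)H_\pm(y)H_\pm(y')\,dy\,dy'.
$$

They do not depend on $(\pi,f)$, and their masses $|\Gamma_\pm|$ are positive. On any interval, $s$ is largest at an endpoint. So $\int_{y'}^ya_+\le K(y-y')e^{2s(y)+2s(y')}$, and the masses are finite by (4).

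Apply Lemma 4.2 with $(q,g,\eta)$ in place of $(p,f,\nu)$. Bound $Q_x$ by $H_\pm$, and then integrate in $x$ where needed. This gives

$$
\begin{gathered}
0<\hat f'\le cK|\Gamma_+|,\qquad
\operatorname{osc}\hat f\ge c\,\omega(0)|\Gamma_-|,\\
\int_{|x|>r}\hat f'\le c\int\omega\big(r-G(y)-G(y')\big)\,d\Gamma_+ .
\end{gathered} \tag{8}
$$

The last integral is bounded and tends to zero as $r\to\infty$. The factor $c$ cancels when we normalize. So there are a constant $C_0$ and a function $\Omega(r)\to0$, independent of $(\pi,f)$, such that

$$
\operatorname{Lip}(f^+)\le C_0,\qquad f^+(-r)+M-f^+(r)\le\Omega(r)\quad(r\ge0).
$$

Let $\mathcal F$ be the set of functions in $\mathcal F_0$ satisfying these two bounds. It is nonempty and convex, and it is compact in the uniform norm by Arzelà–Ascoli. Our map sends $\mathcal P_R\times\mathcal F$ into itself.

*Step 4 (Continuity).* Let $(\pi_n,f_n)\to(\pi,f)$. Then $p_n\to p$ pointwise. Scheffé's lemma and the uniform exponential moment give convergence in $L^1((1+|x|)\,dx)$. Hence $q_n\to q$ and $g_n\to g$ pointwise.

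Dominated convergence, using (7), gives $\pi_n^+\to\pi^+$ weakly and $\hat f_n\to\hat f$ pointwise. The covariances $c_n$ are bounded, so the slope and tail bounds in (8) make the latter convergence uniform. Since $\operatorname{osc}\hat f>0$, also $f_n^+\to f^+$ uniformly.

*Step 5 (The scale factor is 1).* At a fixed point, $p^+=p$ and $\hat f=a+\lambda f$ for some constants $a,\lambda$. Two applications of Lemma 4.1 give

$$
\lambda c=\operatorname{Cov}_p(X,\hat f(X))=\operatorname{Cov}_q(Y,g(Y))=c,\qquad E_p\hat f=E_qY=E_pf.
$$

As $c>0$, we get $\lambda=1$ and $a=0$. So (3) holds, and we have twins. Both marginals are positive and have exponential moments.

If $L_\nu=\sup|\psi_\nu|$ is finite, the bound on $P_y$ in (7) holds with $s\equiv L_\nu M$. Define $\omega_\nu$ from $\psi_\nu$ as $\omega$ was defined from $\psi_\eta$. Lemma 4.2 then gives

$$
0<g'\le cKe^{2L_\nu M},\quad
\operatorname{osc}g\ge ce^{-2L_\nu M}\omega_\nu(0),\quad
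\int_{|y|>r}g'\le ce^{2L_\nu M}\omega_\nu(r-M). \tag{9}
$$

So $g$ is bounded and Lipschitz. This proves part 1.

*Step 6 (Mirrors).* Let $\nu=\eta$. Take a mean-zero law $\pi$ on $[-M,M]$ and $f\in\mathcal F_0$. Put $p=\pi*\nu$ and $f_0=f-E_pf$, and define $q,g$ by (2) with mechanism $f_0$. Now let $\pi^+$ be the law of $f_0(X)$, and let $f^+=M(g-\inf g)/\operatorname{osc}g$.

Then $\pi^+$ is again a mean-zero law on $[-M,M]$, and $q=\pi^+*\nu$. The bounds (9) still hold, because $\operatorname{osc}f_0=M$ and $|f_0|\le M$. They give a compact convex invariant set as in Step 3, and continuity follows as in Step 4. At a fixed point, $q=p$ and $g=a+\lambda f_0$. Lemma 4.1 gives $\lambda=1$ and $a=0$. This proves part 2.

Part 3 is Lemma 4.3. ∎

For example, there is a nonlinear ANM with Gaussian noise that shares both landscapes with an opposite ANM with hyperbolic noise. Each can be oriented from its joint law.

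### 4.5 Consequences for Training

Call a possibly randomized decision rule a *landscape rule* if it uses only the two marginals and the two landscapes. Examples include the population versions of regression-error comparison, homoscedastic Gaussian scoring, and comparison of marginal variances or entropies. So is any statistic of any collection of exact-gradient squared-loss training runs.

For sampled training, we make three assumptions.

- The network $h_\theta(x)$ and its $\theta$-gradient are jointly continuous and $O(1+|x|)$, locally uniformly in $\theta$.
- Each update is a continuous function of the optimizer state and the gradient.
- The initialization is independent of the data, and each batch is an i.i.d. sample. Different batches may overlap.

The first two hold for Tanh networks with SGD, Adam or RMSProp. As in [1], let $T_{\rm fwd}$ and $T_{\rm rev}$ be the first steps at which the held-out loss is below $\tau$, capped at a fixed $T_{\max}$.

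**Corollary 4.5 (No Landscape Rule Is Consistent).** On any pair of identifiable twins, the two success probabilities of a landscape rule sum to at most 1.

Moreover, let the sample, batch and held-out sizes tend to infinity. For all but countably many $\tau$, the law of $(T_{\rm fwd},T_{\rm rev})$ has the same limit under both twins. For a mirror trained by the same procedure in both directions, $E[T_{\rm fwd}]-E[T_{\rm rev}]\to0$.

*Proof.* By (1), a landscape rule receives the same input from both twins, while the correct answers differ.

Empirical losses and gradients obey a uniform law of large numbers on compact sets of parameters and z-scoring constants. By induction on the step, sampled trajectories and their held-out losses converge in probability to their population versions, which are the same for both twins. The finitely many population losses are random only through the initialization, and their laws have countably many atoms. For every other $\tau$, the capped hitting times converge too. For a mirror, the two population objectives are identical. ∎

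**Remark 4.6 (The CCA Asymmetry Theorem).** Our mirrors satisfy the data assumptions of [1]: the mechanism is nonlinear, injective and Lipschitz, and the cause has full support and finite fourth moments. The inequality $\mathcal L^*_{\rm rev}>\mathcal L^*_{\rm fwd}$ used in that paper's proof therefore does not follow from those assumptions, even with identifiability added. Its conclusion $E[T_{\rm fwd}]<E[T_{\rm rev}]$ fails at every batch size for the exchangeable, non-identifiable model (10) below.

### 4.6 Boundary Conditions

**(1) Exponential tails are necessary for a bounded mechanism.** Suppose twins have regular noises and strictly increasing $g$, and that $\psi_\eta(x)\to\infty$ as $x\to\infty$. Fix $y_0$. For large $x$, the function $v\mapsto\eta(x-v)$ increases on $v\le g(y_0+2)$. Hence

$$
E_B[(y_0-Y)_+\mid X=x]\le\frac{\eta(x-g(y_0))}{\eta(x-g(y_0+1))}\cdot\frac{E(y_0-Y)_+}{P(y_0+1\le Y\le y_0+2)}\longrightarrow0.
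$$

Thus $\liminf_{x\to\infty}f(x)\ge y_0$ for every $y_0$, and $f$ is unbounded. The left tail is symmetric. So for regular $\nu,\eta$, the conclusion of Theorem 4.4(1) holds *if and only if* $\eta$ is exponential-tailed.

**(2) Two Gaussian noises give no distinct twins.** This is the argument behind Gaussian scoring [7, 10]. Up to a constant, $\log(A/B)$ is a linear combination of $\log p(x)$, $\log q(y)$, $(y-f(x))^2$ and $(x-g(y))^2$. Each has the same finite mean under $A$ and $B$. So $\int(A-B)\log(A/B)=0$, which forces $A=B$.

**(3) The loss matters.** Under absolute loss, the predictors $a\mathbf 1_S(x)$ reveal $E[|Y-a|-|Y|;\,X\in S]$. Its second distributional derivative in $a$ is $2P(Y\in da,\,X\in S)$. That landscape determines the whole joint law.

## 5 Mathematical Proofs: The Supporting Theorems

### 5.1 Mirrors at High Signal-to-Noise Ratio

A large amplitude does not by itself imply a large signal variance. The next theorem closes this gap. In particular, it gives mirrors whose floors lie below the threshold $\tau=0.05$ used in [1].

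**Theorem 5.1 (Strong Signal).** Consider identifiable mirrors with symmetric exponential-tailed noise and a bounded, Lipschitz, strictly increasing mechanism. Their floors are dense in $(0,1)$.

We use the analytic Fredholm theorem [11, Theorem VII.1.9]. If $\Lambda_r$ is a holomorphic family of compact operators on a Banach space, over a connected domain, then $I-\Lambda_r$ is either nowhere invertible or invertible outside a discrete set.

*Proof.* *Step 1 (An explicit curve).* Let $\nu_0=\frac12\operatorname{sech}^2$, whose score is $2\tanh$ and whose variance is $\pi^2/12$. For $0<|r|<1$, put

$$
b=\operatorname{artanh}r,\qquad f_r(x)=\operatorname{artanh}(r\tanh x),\qquad p_r=f_r'/(2b).
$$

Direct calculation gives

$$
p_r(x)\,\nu_0(y-f_r(x))=\frac{r}{4b}\,(\cosh x\cosh y-r\sinh x\sinh y)^{-2}. \tag{10}
$$

This density is symmetric in $x,y$, so it is a mirror, though a non-identifiable one. For $r>0$, the variable $f_r(X)$ is uniform on $[-b,b]$. The floor is $\pi^2/(\pi^2+4b^2)$, which takes every value in $(0,1)$.

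Fix a nonzero, even, smooth, compactly supported function $\chi$, and let $\nu_\kappa\propto\nu_0e^{-\kappa\chi}$. For small $\kappa\ne0$, this law is exponential-tailed. Its score $\psi_\kappa=2\tanh+\kappa\chi'$ is not real-analytic, so it is not of logistic type. We show that the mirror persists under this change of noise.

*Step 2 (A fixed-point equation).* Write $\bar{\mathbb R}=[-\infty,\infty]$, and set

$$
k_\kappa(y,u)=\frac{\nu_\kappa(y-u)}{\nu_\kappa(y)}
=\frac{e^{\kappa(\chi(y)-\chi(y-u))}}{(\cosh u-\tanh y\,\sinh u)^2},\qquad
j_\kappa(y,u)=\frac{k_\kappa(y,u)-1}{u}.
$$

These functions and all their $(u,\kappa)$-derivatives extend continuously to $y\in\bar{\mathbb R}$ and to $u=0$, where $j_\kappa(y,0)=\psi_\kappa(y)$.

Let $\mathcal B$ be the space of pairs $(w,\varphi)$ of continuous functions on $\bar{\mathbb R}$, with $w$ even and $\varphi$ odd, under the uniform norm. On the open set where $w>0$ and $\int x\varphi w\nu_\kappa>0$, define $T(w,\varphi;c,\kappa)=(N,S/N)$ by

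$$
N(y)=\frac{\int k_\kappa(y,c\varphi(x))\,w(x)\nu_\kappa(x)\,dx}{\int w\nu_\kappa},\qquad
S(y)=\frac{\int x\varphi(x)\,j_\kappa(y,c\varphi(x))\,w(x)\nu_\kappa(x)\,dx}{\int x\varphi w\nu_\kappa}.
$$

The map $T$ is continuously differentiable. It takes values in $\mathcal B$ because $k_\kappa(-y,-u)=k_\kappa(y,u)$.

For $c\ne0$, take $p\propto w\nu_\kappa$ and $f=c\varphi$. Then (2) reads $q=N\nu_\kappa$ and $g=\gamma S/N$, where $\gamma=\operatorname{Cov}_p(X,f(X))\ne0$. At a fixed point, $q=p$ and $g=(\gamma/c)f$, and Lemma 4.1 forces $\gamma=c$. So every fixed point is a mirror.

Conversely, (10) gives a fixed point at $\kappa=0$, with

$$
c_r=\int xf_rp_r,\qquad w_r=\frac{r/b}{1-r^2\tanh^2x},\qquad \varphi_r=f_r/c_r.
$$

The functions $f_r/r$ and $c_r/r$ extend analytically through $r=0$, and $c_r/r>0$. Thus $r\mapsto(w_r,\varphi_r,c_r)$ is real-analytic on $(-1,1)$. Its value at zero is $(1,2\tanh,0)$.

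*Step 3 (Nondegeneracy).* Let $\Lambda_r$ be the derivative of $T$ in $(w,\varphi)$ at $(w_r,\varphi_r;c_r,0)$. The kernels $k_0,j_0$ are holomorphic in $u$ for $|\operatorname{Im}u|<\pi/2$, because $\cosh u-z\sinh u$ has positive real part there for every $z\in[-1,1]$. So $\Lambda_r$ extends holomorphically to a connected complex neighborhood of $(-1,1)$.

The derivatives of $N$ and $S$ are integral operators against the finite measure $(1+|x|)\nu_0(x)\,dx$, with kernels continuous on $\bar{\mathbb R}^2$. Hence $\Lambda_r$ is compact, by Arzelà–Ascoli.

At $c=0$, the map $T$ is the constant $(1,\psi_\kappa)$, so $\Lambda_0=0$. By the analytic Fredholm theorem, $I-\Lambda_r$ is invertible outside a discrete subset of $(-1,1)$.

Fix $r>0$ outside that set. The implicit function theorem gives fixed points for $c=c_r$ and all small $\kappa$, converging to $(w_r,\varphi_r)$ as $\kappa\to0$. These are mirrors with noise $\nu_\kappa$. Their floors converge to $\pi^2/(\pi^2+4b^2)$.

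*Step 4 (Injectivity).* Let $f$ be the mechanism of such a mirror. Since $f=g$, Lemma 4.2 gives

$$
\cosh^2y\;f'(y)=\operatorname{Cov}_{P_y}\big(X,\,m_\kappa(y,f(X))\big),
$$

where

$$
\begin{aligned}
m_\kappa(y,u)&=\cosh^2y\,\big(\psi_\kappa(y)-\psi_\kappa(y-u)\big)\\
&=\frac{2\sinh u}{\cosh u-\tanh y\sinh u}+\kappa\cosh^2y\,\big(\chi'(y)-\chi'(y-u)\big).
\end{aligned}
$$

This is continuous in $(y,u,\kappa)\in\bar{\mathbb R}\times\mathbb R^2$. Also, $P_y(x)/\nu_0(x)$ converges uniformly in $(x,y)$ as $\kappa\to0$. Therefore, uniformly in $y$,

$$
\cosh^2y\;f'(y)\longrightarrow\cosh^2y\;f_r'(y)=\frac{r}{1-r^2\tanh^2y}\ge r.
$$

For small $\kappa\ne0$, the derivative $f'$ is positive and bounded. Lemma 4.3 gives identifiability. ∎

### 5.2 Gradient Noise Separates Weakly Coupled Twins

Besides the landscape, [1] appeals to the structure of gradient noise. This does carry more information. For the predictor $\theta\mathbf 1_S(y)$ at $\theta=0$, the one-sample gradient has second moment $4E[X^2;\,Y\in S]$. So gradient covariances over all predictors, together with the landscapes, determine both conditional variance functions.

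Let $\sigma_\nu^2$ be the variance of $\nu$, and let $\mathcal I(\nu)=\sigma_\nu^2\int\psi_\nu^2\,\nu$ be its standardized Fisher information.

**Theorem 5.2 (Weak Coupling).** Let $\nu,\eta$ be exponential-tailed. There is $M_0>0$ such that every pair of twins with these noises and amplitude $M\le M_0$ has the following properties. No monotonicity is assumed.

1. The floors satisfy
$$\frac{1-\mathcal L^*_{\rm fwd}}{1-\mathcal L^*_{\rm rev}}=\frac{\mathcal I(\eta)}{\mathcal I(\nu)}+O(M).$$
2. If $A$ and $B$ also have the same conditional variances in both directions, then $A=B$.

*Reading the result.* If $\mathcal I(\eta)<\mathcal I(\nu)$ and $M$ is small, the causal floor of $A$ is strictly the higher one. For a threshold between the floors, only the anticausal population loss can ever reach it. Part 2 says that second moments of the gradient recover the distinction that the landscapes lose.

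*Proof.* Translate so that $EX=EY=0$, and let $c=E[XY]$. Constants depend only on $\nu$ and $\eta$.

*Step 1 (Expansion).* We have $\|f\|_\infty\le M$. Comparing $P_y$ with $p$ gives $\|g\|_\infty\le(e^{L_\nu M}-1)E|X|$. By (3), $E|X|\le\|g\|_\infty+\int|x|\eta$. So $\|g\|_\infty=O(M)$ for small $M$, and $w_p=p/\eta$ and $w_q=q/\nu$ are uniformly bounded.

Write $\nu(y-u)/\nu(y)=1+u\psi_\nu(y)+\rho(y,u)$. Since $\psi_\nu$ and $\psi_\nu'$ are bounded, $|\rho|\le Cu^2$ and $|\partial_u\rho|\le C|u|$ for $|u|\le1$. Equation (2) becomes

$$
\begin{aligned}
w_q(y)&=1+\int\rho(y,f(x))\,p(x)\,dx,\\
g(y)w_q(y)&=c\,\psi_\nu(y)+\int x\,\rho(y,f(x))\,p(x)\,dx.
\end{aligned} \tag{11}
$$

Equation (3) has the symmetric form. Hence, uniformly,

$$
w_p,\,w_q=1+O(M^2),\qquad g=c\,\psi_\nu+O(M^2),\qquad f=c\,\psi_\eta+O(M^2). \tag{12}
$$

In particular, $|c|$ is comparable to $M$. Now

$$
1-\mathcal L^*_{\rm fwd}=\frac{\operatorname{Var}f(X)}{\operatorname{Var}Y}=\frac{c^2\int\psi_\eta^2\,\eta}{\sigma_\nu^2}\,(1+O(M)),
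$$

and the symmetric formula holds in reverse. This proves part 1.

*Step 2 (Uniqueness).* Take two centered twin pairs with the same $c$ and amplitudes at most $M_1$. Let $D$ be the sum of the uniform distances between their functions $f,g,w_p,w_q$. Subtract the two instances of (11), and of its symmetric form. The leading terms cancel, and the bounds on $\rho$ give $D\le CM_1D$. For a fixed small $M_1$, this forces $D=0$.

*Step 3 (Matching logistic noises).* Suppose both noises are of logistic type with index $k$. After affine changes of variable, $\eta\propto e^{\alpha t}(1+e^t)^{-k}$ and $\nu\propto e^{\beta t}(1+e^t)^{-k}$. Consider the densities proportional to

$$
e^{\alpha x+\beta y}\,\big(1+e^x+e^y+\theta e^{x+y}\big)^{-k},\qquad\theta>0.
$$

These are the classical laws with beta-prime conditionals [12], in logarithmic coordinates. Each is an ANM in both directions with the required noises.

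Up to a constant, the forward mechanism is $\log\frac{1+e^x}{1+\theta e^x}$, with amplitude $|\log\theta|$. The covariance is continuous in $\theta$ and changes sign at $\theta=1$. So every small $c$ is attained with amplitude at most $M_1$. By Step 2, all twins of sufficiently small amplitude belong to this family, up to translation. Thus $A=B$.

*Step 4 (All other noises).* Suppose there is a sequence of twins with $M\to0$ that share both conditional variances. It suffices to show that the noises must then be as in Step 3.

Along the sequence, $\operatorname{Var}_A(X\mid Y)=\operatorname{Var}_B(X\mid Y)=\sigma_\eta^2$. By (12),

$$
\int(x^2-\sigma_\eta^2)\,\frac{\nu(y-f(x))}{\nu(y)}\,p(x)\,dx=w_q(y)g(y)^2=c^2\psi_\nu(y)^2+O(M^3).
$$

For fixed $y$, Taylor's theorem gives

$$
\nu(y-u)/\nu(y)=1+u\psi_\nu+\tfrac12u^2(\psi_\nu^2-\psi_\nu')+O_y(|u|^3).
$$

Substitute this and divide by $c^2$. For constants $a_M,b_M,\gamma_M$ independent of $y$, we get

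$$
\psi_\nu^2=a_M+b_M\psi_\nu+\gamma_M(\psi_\nu^2-\psi_\nu')+O_y(M).
$$

By (12),

$$
\gamma_M=\frac{E[(X^2-\sigma_\eta^2)f(X)^2]}{2c^2}\longrightarrow\gamma:=\frac12\int(x^2-\sigma_\eta^2)\,\psi_\eta^2\,\eta.
$$

Evaluating at two values of $y$ shows that $a_M$ and $b_M$ converge too. In the limit,

$$\psi_\nu^2=a+b\psi_\nu+\gamma(\psi_\nu^2-\psi_\nu').$$

Here $\gamma\ne0$, since $\psi_\nu$ takes infinitely many values. So $\nu$ is of logistic type, and its index $k$ satisfies $1+1/k=1/\gamma$. By symmetry, $\eta$ is of logistic type with some index $k'$.

Finally, integration by parts gives

$$
\int(x^2-\sigma_\eta^2)(\psi_\eta^2-\psi_\eta')\,\eta=\int(x^2-\sigma_\eta^2)\,\eta''=2,\qquad
\int(x^2-\sigma_\eta^2)\,\psi_\eta\,\eta=0.
$$

Substituting (5) for $\psi_\eta'$ yields $(1+1/k')\gamma=1$. Hence $k=k'$. ∎

## 6 Comparison with Existing Results

| Result | Models identifiable? | Rules defeated | Noise laws |
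|---|---|---|---|
| Exceptional ANMs [2, 3] | No | All | Three parametric families |
| Scale dependence [8, 9] | Can be | Particular least-squares scores | General |
| Misspecified Gaussian scoring [10] | Yes | Gaussian likelihood scores | Non-Gaussian |
| **Theorem 4.4** | **Yes**, outside matching logistic types | **All landscape rules** | **Any regular law, paired with any exponential-tailed law** |

The first row defeats every method because the joint law contains no answer. The middle rows defeat particular methods on problems that have an answer. Twins have an answer, and no landscape rule gets it right on both.

## 7 Discussion

### 7.1 What the Results Mean

CCA is motivated by two effects, a harder reverse landscape and more structured reverse gradient noise. The first can be entirely absent in an identifiable model, even a nearly deterministic one. The second carries information that the landscapes lack. An optimization-based criterion that aims to orient all identifiable ANMs must use such extra information, or a different loss.

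Mirrors also have a time-series interpretation. The chain $X_{n+1}=f(X_n)+\varepsilon_n$, started from $p$, is stationary. For an identifiable mirror it is irreversible. Yet its best one-step predictors of the future and of the past are the same function.

### 7.2 Limitations

**(1) Twins are special.** For fixed exponential-tailed noises, weakly coupled twins are determined up to translation by their covariance. Our results exclude a universal guarantee. They are compatible with good average performance on benchmarks, and we report no experiments.

**(2) Small batches.** Corollary 4.5 concerns exact gradients and the large-batch limit. At a fixed batch size, training can distinguish distinct twins. We do not claim that it does so in a consistent direction.

**(3) Perturbative statements.** Theorem 4.4 holds at every amplitude, but the noises in Theorem 5.1 are close to logistic, and Theorem 5.2 requires small amplitude. Whether conditional variances separate all distinct twins remains open.

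**(4) Light tails.** We do not settle the existence of twins with unbounded mechanisms when neither noise is exponential-tailed, except when both are Gaussian.

## 8 Conclusion

The two squared-loss landscapes of an identifiable additive noise model need not determine its direction. For every regular noise law, some identifiable model with that noise shares both landscapes with an identifiable model pointing the other way. The forward and reverse landscapes of a single identifiable model can even coincide, at arbitrarily high signal-to-noise ratio. For exponential-tailed noise and weak coupling, the missing information is present in the covariance of the gradient.
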